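# An Approximation Scheme for the Multiple Knapsack Problem in Time $2^{O(1/\epsilon)}+\mathrm{poly}(|I|)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *multiple knapsack problem* (MKP), items with sizes and profits are to be placed in bins of arbitrary capacities so as to maximize the profit of the placed items. Chekuri and Khanna gave the first polynomial time approximation scheme for MKP. The best published running time, due to Jansen, is $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+|I|^{O(1)}$, where $|I|$ is the length of the input. We give a deterministic $(1-\epsilon)$-approximation that runs in time $2^{O(1/\epsilon)}+|I|^{O(1)}$. By a lower bound of Jansen, Land and Land, the exponent cannot be reduced to $o(1/\epsilon)$ unless the Exponential Time Hypothesis fails.

Our main tool is a dynamic program that keeps exact counts for only a few constraints and controls the others through a quadratic potential. As a consequence of the scheme, a bin packing instance whose optimum is $m^*$ can be packed into $m^*+1$ bins in time $2^{O(m^*)}+|I|^{O(1)}$.

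## 1 Introduction

This paper concerns the time needed to approximate the following problem.

*Multiple Knapsack Problem (MKP):*

INSTANCE: A set of $n$ items, where item $i$ has rational size $s(i)\ge 0$ and rational profit $p(i)>0$, and a set of $m$ bins, where bin $j$ has rational capacity $c(j)\ge 0$.

OBJECTIVE: Assign some of the items to bins, with total size at most $c(j)$ in each bin $j$, so that the assigned items have the largest possible total profit.

MKP is strongly NP-hard, and unless $P=NP$ it has no FPTAS even for two bins. Chekuri and Khanna [4] proved that it has a PTAS, with running time $n^{O(\epsilon^{-8}\log(1/\epsilon))}$, and asked whether the degree of the polynomial can be made independent of $\epsilon$. Jansen answered this with a running time of $2^{O(\epsilon^{-5}\log(1/\epsilon))}|I|^{O(1)}$ [10], which he then improved to $2^{O(\epsilon^{-1}\log^4(1/\epsilon))}+|I|^{O(1)}$ [11]. This has remained the best published bound; see [5] for a recent account. On the other side, the Exponential Time Hypothesis (ETH) excludes a running time of $2^{o(1/\epsilon)}|I|^{O(1)}$ [13].

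**Results** We close this gap with a deterministic scheme that runs in time $2^{O(1/\epsilon)}+|I|^{O(1)}$ (Theorem 1). The number of bins and their capacities are arbitrary, and no capacity is exceeded.

Such an algorithm can afford to guess, or to keep in the state of a dynamic program, only $O(1/\epsilon+\log n)$ bits. The usual rounding methods spend $\Omega(1/\epsilon)$ bits on each dyadic range of profits, and the number of relevant ranges is not constant. We avoid this cost in two ways.

The first concerns the choice of items. We classify profits modulo powers of two, which leaves $O(1/\epsilon)$ classes in all, and guess one number for each class. An exchange argument shows that this single guess locates the useful items at every scale. It also locates the bundles that arise when similar items in one bin are merged.

The second concerns the packing. Our dynamic program does not record how many bundles of each type have been used. It records sums over long blocks of types, and for each state it keeps one partial solution, the one with the least weighted squared error on the individual types. A type whose error becomes too large is *frozen*: it is added to the state, and its error is kept bounded from then on. By following an optimal packing in random order, we show that the frozen types cost only $O(1/\epsilon)$ bits. Both the number of bits and the lost profit decrease geometrically with the scale.

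**Related work** Kellerer [16] gave a PTAS for identical capacities. Jansen [11] showed that his exponent would drop to $O(\epsilon^{-1}\log^2(1/\epsilon))$ under a modified round-up property for bin packing with different bin sizes. A recent preprint [18] refutes the modified round-up conjecture for ordinary bin packing. Our algorithm does not use the configuration LP or any bound on its integrality gap.

Several of our ingredients come from earlier work. Chekuri and Khanna [4] introduced the guessing of how the optimum is divided among profit classes, and they remove surplus bins by keeping the most profitable ones. We use both ideas. Shifting between groups of similar size is due to Fernandez de la Vega and Lueker [8], and group sizes that depend on the scale go back to Karmarkar and Karp [15]. Fairstein et al. [7] arrange bins in levels of geometrically growing cardinality. Merging similar items of a bin, so that the rows of the constraint matrix have small Euclidean norm, is an idea of Rothvoss [20] and of Hoberg and Rothvoss [9]. Our bundles are a version of their containers. In their setting all items are packed, whereas we must form bundles without knowing which items are chosen.

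Dynamic programs over partial sums of columns, analysed through a good ordering or splitting of an optimal solution, were developed by Eisenbrand and Weismantel [6] and by Jansen and Rohwedder [14]. These keep every constraint in the state. Bamas, Li and Rohwedder [1] impose additional packing constraints on a dynamic program by randomized rounding. Our second moment estimate is in the spirit of Maurey's approximate Carathéodory argument [19, 2], and freezing is reminiscent of Beck's treatment of dangerous sets in the algorithmic local lemma [3].

**Organization** Section 2 presents the scheme and its analysis. Section 3 applies it to bin packing, and Section 4 lists some remaining questions.

## 2 A Single-Exponential Scheme for the Multiple Knapsack Problem

We begin with the lower bound that the scheme matches.

**Proposition 1 (Jansen, Land and Land [13])** *Unless ETH fails, MKP has no approximation scheme with running time $2^{o(1/\epsilon)}|I|^{O(1)}$.*

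Let $0<\epsilon<1$ and let OPT be the optimal profit. We delete the items that fit in no bin, and fix $n\ge1$ to be the number of items that remain. Only the $n$ largest bins are needed, so we assume $m\le n$. Put

$$k=\lceil 445/\epsilon\rceil,\qquad H=\lceil\log_2 n\rceil,\qquad N=2n .$$

A *level* is an integer $h$ with $0\le h\le H$. Its parameters are

$$\rho_h=2^{\lfloor h/8\rfloor},\qquad g_h=\rho_h^7 ,$$

and they satisfy

$$\rho_h^8\le 2^h\le128\rho_h^8,\qquad \sum_{h}\frac1{\rho_h}\le16,\qquad \sum_{h'\le h}\rho_{h'}\le16\rho_h. \tag{1}$$

For a function or vector $u$ and a set $Y$, we write $u(Y)$ for the sum of $u$ over $Y$. "Polynomial" means polynomial in $|I|$ and $k$, and all hidden constants are absolute. To *guess* a quantity is to run the rest of the algorithm for each candidate value and keep the best packing found. Feasibility and the time bounds will hold for all candidates. Statements about the optimal solution refer to the correct guess.

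The algorithm has three steps.

1. GUESSING ITEMS: Make one of $2^{O(k)}(H+1)$ guesses, and derive from it candidate items for every level.
2. BUNDLING ITEMS: Define $O(k\rho_h)$ types of bundles at level $h$, in such a way that a near-optimal packing uses each type at most twice per bin.
3. PACKING ITEMS: Find a plan in which the supply of bundles and bins nearly equals the demand for them, and turn it into a feasible packing.

### 2.1 Guessing Items

If $p_{\max}$ is the largest profit, then $p_{\max}\le\mathrm{OPT}\le np_{\max}$. We guess a number $\mathcal O\in\{2^\ell p_{\max}:0\le \ell\le H\}$ with $\mathcal O\le\mathrm{OPT}\le2\mathcal O$, and scale the profits so that $\mathcal O=k$. Now $k\le \mathrm{OPT}\le 2k$, and no profit exceeds $k$. We discard the items of profit less than $2^{-H}$, which loses at most $1$.

The *weight* $w(i)$ of item $i$ is the largest integer power of two that is at most $p(i)$. Its *grade* $\pi(i)$ is $p(i)/w(i)$ rounded down to a multiple of $1/k$. There are $k$ possible grades, all in $[1,2)$. We replace $p(i)$ by $\pi(i)w(i)$, which loses at most $\mathrm{OPT}/k\le2$. From now on $p$ denotes the rounded profits. They are multiples of $1/(k2^H)$.

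An item is *large* if its weight exceeds $1$. Every other item has weight $2^{-h}$ for some level $h$. We number the items in nondecreasing order of

$$\mu(i)=s(i)/w(i).$$

The words "first", "precedes", "prefix" and "interval" refer to this numbering.

Among the packings of maximum rounded profit, fix one whose item set $U$ minimizes $\sum_{i\in U}i\cdot w(i)$. We call it the *reference packing*. It satisfies

$$p(U)\ge\mathrm{OPT}-3,\qquad w(U)\le p(U)\le2k. \tag{2}$$

**Lemma 2.1** *Let $X$ be a nonempty set of items in one bin of the reference packing. There is no set $Y$, disjoint from $U$ and with $w(Y)=w(X)$, such that $i'<i$ and $\pi(i')\ge\pi(i)$ for all $i'\in Y$ and $i\in X$.*

**Proof.** Such a set would satisfy $s(Y)\le w(Y)\max_Y\mu\le w(X)\min_X\mu\le s(X)$, and similarly $p(Y)\ge p(X)$. Replacing $X$ by $Y$ would preserve feasibility and optimality, and would strictly decrease $\sum_{i\in U}i\cdot w(i)$. □

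For each grade $\pi$ we guess

$$b_\pi=\big\lceil w(\{i\in U:\pi(i)=\pi\})\big\rceil .$$

By (2), it suffices to try the nonnegative integer tuples with $\sum_\pi b_\pi\le3k$. There are $\binom{4k}{k}\le16^k$ of them. The algorithm makes no further guesses.

For each grade $\pi$ and each $\ell\ge1$, take the first $\lfloor b_\pi2^{-\ell}\rfloor$ items of grade $\pi$ and weight $2^\ell$, or all of them if there are fewer. Let $L$ be the set of items taken. Then $|L|\le3k$. By Lemma 2.1, among the items of a given grade and weight, those in $U$ form a prefix. Hence $L$ contains every large item of $U$.

For each grade $\pi$ and level $h$, list in order the items of grade $\pi$ and weight *at most* $2^{-h}$. Let $W_{h,\pi}$ be the shortest prefix of this list with weight at least $b_\pi+1$, or the whole list if there is no such prefix. Put $W_h=\bigcup_\pi W_{h,\pi}$ and $W_{H+1}=\emptyset$. Then

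$$w(W_h)\le\sum_\pi(b_\pi+2)\le5k. \tag{3}$$

### 2.2 Bundling Items

The set $U$ may contain items of weight less than $2^{-h}$ that lie outside $W_h$. We show that no bin holds much of their weight within a short interval.

**Claim 1** *If a set of items has total weight at least $2^{-h}$, and each of its items has weight at most $2^{-h}$, then it has a subset of weight exactly $2^{-h}$.*

**Proof.** Add the items in nonincreasing order of weight. Both the current total and $2^{-h}$ are multiples of the next weight, so the total cannot jump over $2^{-h}$. □

**Lemma 2.2** *We can compute in polynomial time partitions $\Pi_0,\dots,\Pi_H$ of the items into intervals, each refining the one before, such that for every level $h$:*

- *(a) $|\Pi_h|=O(k\rho_h)$.*
- *(b) Every $J\in\Pi_h$ satisfies $w(J\cap(W_h\cup W_{h+1}))\le g_h2^{-h}$.*
- *(c) For every $J\in\Pi_h$ and every bin of the reference packing, the items of that bin which lie in $J\setminus W_h$ and have weight at most $2^{-h}$ have total weight less than $2^{-h}$.*

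**Proof.** We use three kinds of cuts for $\Pi_h$. If $h\ge1$, we keep the cuts of $\Pi_{h-1}$. We also cut immediately after the last item of each nonempty $W_{h,\pi}$. Finally, we add the cuts of the greedy left-to-right partition into maximal intervals satisfying (b). This greedy partition exists because each item of $W_h\cup W_{h+1}$ has weight at most $2^{-h}$.

The union of two consecutive greedy intervals violates (b). By (3), there are therefore at most $1+20k2^h/g_h=O(k\rho_h)$ greedy intervals. So level $h$ adds $O(k\rho_h)$ cuts, and (a) follows from (1). Property (b) holds by construction.

Suppose that (c) fails. By Claim 1, the items in question have a subset $X$ of weight exactly $2^{-h}$. Let $i\in X$ have the largest grade in $X$, and call this grade $\pi$. Since $i\notin W_{h,\pi}$, the prefix $W_{h,\pi}$ has weight at least $b_\pi+1$ and ends before $i$. There is a cut after its last item, so it precedes all of $J$. Moreover, $w(W_{h,\pi}\setminus U)\ge1$. Claim 1 gives a set $Y\subseteq W_{h,\pi}\setminus U$ of weight $2^{-h}$, and this contradicts Lemma 2.1. □

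A *type* of level $h$ is a pair $t=(h,J)$ with $J\in\Pi_h$. Its *nominal size* is

$$\sigma(t)=2^{-h}\mu(\min J).$$

If $h\ge1$, the *parent* of $t$ is the type $(h-1,J')$ with $J\subseteq J'$.

For the analysis, we group the items of the reference packing into *bundles*. Initially, each item of $U$ of weight $2^{-h}$, for $0\le h\le H$, is a bundle by itself. Its type is $(h,J)$, where $J\in\Pi_h$ contains the item. We then go through the levels $h=H,H-1,\dots,1$. As long as some bin has two bundles of the same type of level $h$, we replace them by their union, which is a bundle of the parent type.

A bundle of type $t=(h,J)$ is thus a subset of $J$ that lies in a single bin and has weight exactly $2^{-h}$. In particular, its size is at least $\sigma(t)$.

**Lemma 2.3** *For every level $h$, the items of $U$ of weight $2^{-h}$ belong to $W_h$, and at most $2g_h$ bundles of each type of level $h$ are ever created. At the end of the process, each bin has at most two bundles of each type.*

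**Proof.** The first statement follows from Lemma 2.2(c).

Consider a bundle of type $(h,J)$. If it is a single item, it lies in $W_h$. Otherwise its items have weight at most $2^{-h-1}$, and they lie in one bin and in one interval of $\Pi_{h+1}$. By Lemma 2.2(c) at level $h+1$, less than $2^{-h-1}$ of their weight is outside $W_{h+1}$. In both cases the bundle has weight at least $2^{-h-1}$ in $J\cap(W_h\cup W_{h+1})$. Distinct bundles of the same level are disjoint, so Lemma 2.2(b) bounds their number by $2g_h$.

At the end, a bin has at most one bundle of each type of positive level. For a type of level $0$, at most $2g_0=2$ bundles exist. □

### 2.3 Packing Items

We now express a packing as a solution of a system of linear equations, solve the system approximately, and repair the result.

#### 2.3.1 Structuring the Bins

The $k$ bins of largest capacity form level $0$, the next $2k$ form level $1$, and in general level $h$ receives the next $k2^h$ bins, until no bins remain. The levels $0,\dots,H$ suffice because $m\le n$.

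We sort the bins of level $h$ by nondecreasing capacity and cut them into *groups* of $g_h$ consecutive bins. The last group may be smaller. By (1), level $h$ has $O(k\rho_h)$ groups. Let $\bar c(G)$ be the largest capacity in group $G$. A set of items of size at most $\bar c(G)$ fits in any bin of a later group of the same level $h$, and in any bin of level $h-1$. At level $0$, each group is a single bin.

#### 2.3.2 Describing a Packing by a Plan

Our vectors are indexed by *resources*. A resource $\alpha$ has a level, an integer *stock* $n_\alpha$, and a value function $f_\alpha$ on $\{0,\dots,n_\alpha\}$. There are four kinds of resources.

- Each type $t=(h,J)$ is a resource of level $h$. Its stock is the number of items of weight exactly $2^{-h}$ in $J\cap W_h$, which is at most $g_h$ by Lemma 2.2(b). The value $f_t(u)$ is the total profit of the $u$ most profitable of these items.
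- Each type $t$ of level $h$ has a *counter* $\hat t$, a resource of level $h$ with stock $2g_h$ and value zero. It will limit the number of merges that produce type $t$.
- Each group $G$ of level $h$ is a resource of level $h$, with stock $|G|$ and value zero.
- Each item $i\in L$ is a resource of level $0$, with stock $1$ and $f_i(u)=u\,p(i)$.

Level $h$ has $O(k\rho_h)$ resources, each with stock at most $2g_h$. Every $f_\alpha$ is concave.

The resources of one kind and one level form a *list*. Types and counters are listed in the order of their intervals, groups in the order given above, and the items of $L$ by their numbers. A *run* is a set of consecutive resources of one list.

A *supply* is an integer vector $q$ with $0\le q_\alpha\le n_\alpha$ for all $\alpha$. Its value is $f(q)=\sum_\alpha f_\alpha(q_\alpha)$. An *operation* is a vector $x$ of one of the following forms, where all entries not mentioned are zero.

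- The zero vector.
- A *merge*: $x_t=2$, $x_{t'}=-1$ and $x_{\hat t'}=1$, where $t$ is a type with parent $t'$, and $\hat t'$ is the counter of $t'$. We say that this merge *produces* $t'$.
- A *configuration* for a group $G$: here $x_G=1$, the entries on the types and on $L$ lie in $\{0,1,2\}$, and
$$\sum_t x_t\,\sigma(t)+\sum_{i\in L}x_i\,s(i)\le\bar c(G). \tag{4}$$

A *plan* consists of $N$ operations $x^1,\dots,x^N$, possibly with repetitions, and a supply $q$.

**Lemma 2.4** *There is a plan $x^{*1},\dots,x^{*N},q^*$ such that $\sum_r x^{*r}=q^*$ and $f(q^*)\ge p(U)$, and such that $\sum_r|x^{*r}_\alpha|\le4g_h$ for every resource $\alpha$ of level $h$.*

**Proof.** Take one merge for each union formed in Section 2.2. For each bin, take the configuration for its group that counts its final bundles and its large items. This is a valid configuration, by Lemma 2.3 and because nominal sizes do not exceed true sizes. We have taken at most $n+m\le N$ operations, and we pad them with zero vectors. Let $q^*$ be their sum.

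Each bundle of type $t=(h,J)$ contributes $+1$ to coordinate $t$, in the merge or configuration that consumes it. If it was created as a union, it also contributes $-1$. Hence $q^*_t$ is the number of items of weight $2^{-h}$ in $U\cap J$. By Lemma 2.3 these items lie in $W_h$, so $q_t^*\le n_t$, and their profit is at most $f_t(q_t^*)$. The same lemma gives $\sum_r|x^{*r}_t|\le4g_h$ and $q^*_{\hat t}\le2g_h$.

Finally, $q_G^*=|G|$, and for $i\in L$ the entry $q_i^*$ indicates whether $i\in U$. Operations are nonnegative on all resources other than types, so the last bound of the lemma holds there too. □

It will be enough to find a plan with the following weaker property.

**Definition 2.1** (Balanced Plan) *A plan $x^1,\dots,x^N,q$ with $X=\sum_r x^r$ is* balanced *if $X_\alpha=q_\alpha$ for every resource of level $0$, and $|X(R)-q(R)|\le5g_h$ for every level $h$ and every run $R$ of that level.*

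#### 2.3.3 Finding a Balanced Plan

For a resource $\alpha$ of level $h$, write $\rho_\alpha=\rho_h$. We cut each list of level $h$, starting from its beginning, into *blocks* of exactly $\rho_h^2$ consecutive resources. Fewer than $\rho_h^2$ resources remain at the end of the list, and these belong to no block. Thus level $h$ has $O(k/\rho_h)$ blocks, with no additive term for rounding. At level $0$, every resource is a block.

For a set $F$ of resources and a vector $d$, define

$$\kappa(F)=\sum_{\alpha\in F}\rho_\alpha,\qquad \|d\|_F^2=\sum_{\alpha\notin F}\rho_\alpha^{-9}d_\alpha^2,\qquad V=8\sum_\alpha\rho_\alpha^{-2}.$$

We write $\|d\|$ for $\|d\|_\emptyset$. Level $h$ has $O(k\rho_h)$ resources, so (1) gives $V=O(k)$. For a positive integer $M$ and $0\le r\le N$, let

$$D_r(M)=\{u-ru'/N:\ u,u'\in\mathbb Z,\ |u|\le4M,\ 0\le u'\le2M\}.$$

This set has at most $27M^2$ elements.

The dynamic program has stages $0,\dots,N$. In each step it chooses one operation and a $1/N$ share of a supply. A *sequence* of length $r$ consists of pairs $(x^1,q^1),\dots,(x^r,q^r)$, each made of an operation and a supply. Its *error* is the vector $\sum_{\ell\le r}(x^\ell-q^\ell/N)$, and its *value* is $\sum_{\ell\le r}f(q^\ell)/N$.

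**Definition 2.2** (States) *A* state *of stage $r$ is a tuple $(F,z,y,P)$, where*

- *$F$ is a set of resources, called* frozen;
- *$z_\alpha\in D_r(\rho_\alpha^7)$ for each $\alpha\in F$;*
- *$y_B\in D_r(\rho_h^9)$ for each block $B$, where $h$ is the level of $B$;*
- *$P$ is a multiple of $1/(Nk2^H)$ in $[0,nk]$.*

*The state is* cheap *if $\kappa(F)\le30V$. A sequence of length $r$ with error $d$* matches *the state if its value is $P$, if $d(B)=y_B$ for all blocks $B$, and if*

$$|d_\alpha|\le\rho_\alpha^5\quad(\alpha\notin F),\qquad |d_\alpha-z_\alpha|\le2\rho_\alpha^5\quad(\alpha\in F). \tag{5}$$

We define a table that stores at most one sequence for each state. At stage $0$ it stores only the empty sequence, in the state with $F=\emptyset$, $y=0$ and $P=0$.

Now consider a state $(F,z,y,P)$ of stage $r+1$. Take all the sequences stored at stage $r$ in states whose frozen set is contained in $F$, and extend each by one pair in all possible ways. Among the extensions that match $(F,z,y,P)$, store one whose error $d$ minimizes $\|d\|_F$. Ties are broken deterministically. If no extension matches, nothing is stored.

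Frozen sets only grow, so the entry of a cheap state depends only on entries of cheap states. The algorithm computes just these entries. The others are defined for the analysis.

**Lemma 2.5** *The entries of all cheap states can be computed in time $2^{O(k)}|I|^{O(1)}$.*

**Proof.** We first count the cheap states of one stage. A frozen resource $\alpha$ has at most $27\rho_\alpha^{14}$ choices for $z_\alpha$. Every positive integer $\rho$ satisfies $2\rho\le2^\rho$, and hence $27\rho^{14}2^{-16\rho}\le\rho^{-2}$. The number of pairs $(F,z)$ is therefore at most

$$\sum_{F:\ \kappa(F)\le30V}\ \prod_{\alpha\in F}27\rho_\alpha^{14}\ \le\ 2^{480V}\prod_\alpha\left(1+27\rho_\alpha^{14}2^{-16\rho_\alpha}\right)\ \le\ 2^{480V}e^{V/8}=2^{O(k)}.$$

The logarithm of the number of vectors $y$ is at most $\sum_h O(k/\rho_h)\log_2(27\rho_h^{18})=O(k)$. There are polynomially many values of $P$.

It remains to find, in polynomial time, the best extension of a given sequence that matches a given state. We treat separately the zero operation, each merge, and the configurations for each group. In the first two cases the operation $x$ is fixed. In the third case, its entries on the types and on $L$ may be chosen in $\{0,1,2\}$, subject to (4).

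Scan the resources list by list. At resource $\alpha$, try each of the polynomially many choices of $(x_\alpha,q_\alpha)$ for which the new error satisfies (5) at $\alpha$. Associate three numbers with the choices made so far:

1. their contribution to $f(q)$;
2. their contribution to $\|d\|_F^2$, where $d$ is the new error;
3. the sum of $d$ over the scanned part of the current block, if there is one.

For each triple, keep one set of choices. In the case of a configuration, keep one with the smallest contribution to the left side of (4). At the end of a block $B$, discard the triples whose third entry differs from $y_B$, and reset that entry to zero. At the end of the scan, consider the triples that give value $P$ and, for a configuration, satisfy (4). Select one with the smallest second entry. This is an optimal extension, since the later choices interact with the earlier ones only through the triple and the size.

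The first entry is a multiple of $1/(k2^H)$ in $[0,nk]$. The second is a multiple of $1/(N^2\rho_H^9)$ in $[0,\sum_\alpha\rho_\alpha]$. The third is a sum of at most $\rho_H^2$ multiples of $1/N$, each of absolute value at most $2N+2g_H$. Since $2^H\le 2n$, the number of triples is polynomial. □

The next lemma is the main step of the analysis. It shows that one sequence per cheap state is enough.

**Lemma 2.6** *Some cheap state of stage $N$ with $z=0$, $y=0$ and $P\ge p(U)$ stores a sequence.*

**Proof.** Take the plan of Lemma 2.4, and renumber its operations by a uniformly random permutation. The table does not depend on this permutation. Put

$$v^r=x^{*r}-q^*/N,\qquad Z^r=v^1+\dots+v^r .$$

Then $Z^0=Z^N=0$. By Lemma 2.4 and the bound on the stocks, $Z^r_\alpha\in D_r(\rho_\alpha^7)$ for every resource $\alpha$, and $Z^r(B)\in D_r(\rho_h^9)$ for every block $B$ of level $h$.

*Second moments.* Subtracting the mean does not increase a sum of squares, and the entries of operations have absolute value at most $2$. Hence $\sum_r(v^r_\alpha)^2\le\sum_r(x^{*r}_\alpha)^2\le8\rho_\alpha^7$, and so $\sum_r\|v^r\|^2\le V$. The vectors $v^r$ are exchangeable and sum to zero. Therefore the inner product of the vectors at two distinct positions has nonpositive expectation, where the inner product is the one that defines $\|\cdot\|$. Since $-Z^r$ is the sum of the last $N-r$ vectors, we obtain

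$$\mathbb E\|v^r\|^2\le\frac VN,\qquad \mathbb E\|Z^r\|^2\le\frac{(N-r)V}{N}. \tag{6}$$

*A path through the table.* We construct sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_N$, where $F_r$ is determined by the first $r$ elements of the permutation, with the following two properties.

- We have $|Z^r_\alpha|\le\rho_\alpha^5$ for all $\alpha\notin F_r$.
- A sequence is stored in the state $\Sigma_r=\big(F_r,\ Z^r|_{F_r},\ (Z^r(B))_B,\ rf(q^*)/N\big)$ of stage $r$.

Both hold for $r=0$. Suppose that they hold for some $r<N$, and let $d^r$ be the error of the sequence stored in $\Sigma_r$. The vector $d^r-Z^r$ sums to zero on every block. Also $|d^r_\alpha-Z^r_\alpha|\le2\rho_\alpha^5$ for *all* $\alpha$. For $\alpha\in F_r$ this is part of (5), and for $\alpha\notin F_r$ both terms have absolute value at most $\rho_\alpha^5$.

Extend the stored sequence by $(x^{*(r+1)},q^*)$. The extension has error $d'=d^r+v^{r+1}$. Define

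$$F_{r+1}=F_r\cup\{\alpha:\ |d'_\alpha|>\rho_\alpha^5\ \text{ or }\ |Z^{r+1}_\alpha|>\rho_\alpha^5\}.$$

The first property holds for $r+1$ by definition. Since $d'-Z^{r+1}=d^r-Z^r$, the extension matches $\Sigma_{r+1}$. So this state stores a sequence, and its error $d^{r+1}$ satisfies

$$\|d^{r+1}\|_{F_{r+1}}\le\|d'\|_{F_{r+1}}. \tag{7}$$

*The cost of freezing.* Consider the potential

$$\Psi_r=\kappa(F_r)+\|d^r\|_{F_r}^2+\|Z^r\|_{F_r}^2 .$$

A resource $\alpha\in F_{r+1}\setminus F_r$ adds $\rho_\alpha$ to $\kappa$. It contributes more than $\rho_\alpha^{-9}\rho_\alpha^{10}=\rho_\alpha$ to $\|d'\|_{F_r}^2+\|Z^{r+1}\|_{F_r}^2$, and this contribution disappears when it is frozen. With (7), this gives

$$\Psi_{r+1}\le\kappa(F_r)+\|d^r+v^{r+1}\|_{F_r}^2+\|Z^r+v^{r+1}\|_{F_r}^2 .$$

Condition on the first $r$ elements of the permutation. Then $F_r$, $d^r$ and $Z^r$ are fixed, and $v^{r+1}$ has mean $-Z^r/(N-r)$. Expand the two squares. The cross term with $Z^r$ has nonpositive mean, and we bound the mean of the cross term with $d^r$ by Cauchy–Schwarz. Taking expectations and using (6), we get

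$$\mathbb E\Psi_{r+1}\le\mathbb E\Psi_r+\mathbb E\left[\frac{2\|d^r\|_{F_r}\|Z^r\|}{N-r}\right]+\frac{2V}N .$$

Let $\gamma_r=1/\sqrt{N(N-r)}$. Then

$$\frac{2\|d^r\|_{F_r}\|Z^r\|}{N-r}\le\gamma_r\|d^r\|_{F_r}^2+\frac{\|Z^r\|^2}{\gamma_r(N-r)^2}.$$

The first term on the right is at most $\gamma_r\Psi_r$. By (6), the second has expectation at most $\gamma_rV$. Therefore

$$\mathbb E\Psi_{r+1}\le(1+\gamma_r)\,\mathbb E\Psi_r+\gamma_rV+\frac{2V}{N}.$$

We have $\Psi_0=0$ and $\sum_{r<N}\gamma_r=N^{-1/2}\sum_{\ell=1}^N\ell^{-1/2}\le2$. It follows that

$$\mathbb E\,\kappa(F_N)\le\mathbb E\Psi_N\le e^2(2V+2V)\le30V.$$

Hence $\Sigma_N$ is cheap for some permutation. It has $z=0$ and $y=0$ because $Z^N=0$, and its value is $f(q^*)\ge p(U)$. □

A stored sequence may use a different supply in each step. We average these supplies and round the average by systematic sampling [17].

**Lemma 2.7** *A balanced plan whose supply $q$ satisfies $f(q)\ge p(U)$ can be found in time $2^{O(k)}|I|^{O(1)}$.*

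**Proof.** Among the sequences stored in cheap states of stage $N$ with $z=0$ and $y=0$, take one of maximum value. If there is none, the guess was wrong and we abandon it. Put $X=\sum_rx^r$ and $\bar q=\frac1N\sum_rq^r$. Extend each $f_\alpha$ linearly between consecutive integers. Concavity and Lemma 2.6 give $f(\bar q)\ge p(U)$.

The error $d=X-\bar q$ sums to zero on each block, and $|d_\alpha|\le2\rho_\alpha^5$ for all $\alpha$. In particular $d$ vanishes at level $0$. A run $R$ of level $h$ consists of whole blocks and fewer than $2\rho_h^2$ other resources. Hence $|d(R)|\le4\rho_h^7=4g_h$.

Concatenate the lists, and let $A_\ell$ be the sum of the first $\ell$ entries of $\bar q$. For $\theta\in\{0,1/N,\dots,(N-1)/N\}$, define

$$q_\ell=\lfloor A_\ell+\theta\rfloor-\lfloor A_{\ell-1}+\theta\rfloor .$$

These differences telescope, so $|q(R)-\bar q(R)|<1$ for every run $R$. In particular, each entry of $q$ is the floor or the ceiling of the corresponding entry of $\bar q$. Thus $q$ is a supply, and it agrees with $X$ at level $0$. The plan $x^1,\dots,x^N,q$ is balanced.

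Each $A_\ell$ is a multiple of $1/N$, so the average of $q$ over $\theta$ is $\bar q$. As each $f_\alpha$ is linear between consecutive integers, the average of $f(q)$ is $f(\bar q)$. We try all $N$ values of $\theta$ and keep the best. □

#### 2.3.4 Turning the Plan into a Packing

We apply the following form of shifting first to the items and then to the bins.

**Claim 2** *Let $g$ be a positive integer. Suppose that for $1\le\ell\le M$ there are $u_\ell$ objects and $u'_\ell$ places of index $\ell$, and that for every $\ell$*

$$u_\ell\le8g,\qquad \sum_{\ell'>\ell}u_{\ell'}\le5g+\sum_{\ell'>\ell}u'_{\ell'} .$$

*Then all but at most $13g$ objects can be assigned to distinct places, each to a place of strictly larger index.*

**Proof.** Add $13g$ dummy places of index $M+1$. A set of objects whose least index is $\ell$ has at most $13g+\sum_{\ell'>\ell}u'_{\ell'}$ members, and this is the number of places available to it. By Hall's theorem all objects can be matched. Omit those matched to dummy places. □

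**Lemma 2.8** *Given a balanced plan with supply $q$, we can find in polynomial time a feasible packing of profit at least $(1-26/k)(f(q)-416)$.*

**Proof.** Let $X$ be the sum of the operations. For each type $t$, select the $q_t$ most profitable items in its stock. Also select each $i\in L$ with $q_i=1$. The selected items are distinct, and their total profit is $f(q)$. Since $X_i=q_i$ for $i\in L$, each selected large item occurs in exactly one configuration, and we put it there.

*Filling the configurations.* Give each operation $x^r$ with $x^r_t>0$ exactly $x^r_t$ *slots* of type $t$, each with room $\sigma(t)$. The plan has $X_{\hat t}$ merges that produce $t$, so there are $X_t+X_{\hat t}$ slots of type $t$.

A *parcel* of type $t$ is either an item selected for $t$, or the combined contents (possibly empty) of the two slots of a merge that produces $t$. If $t$ has level $h$, then balance gives $X_{\hat t}\le q_{\hat t}+5g_h\le7g_h$. So the number of parcels of type $t$ is

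$$q_t+X_{\hat t}\le8g_h.$$

On any run of types of level $h$, the numbers of slots and of parcels differ by at most $5g_h$.

We process the levels in the order $H,H-1,\dots,0$. At level $h$, we use Claim 2 to put all but at most $13g_h$ parcels into distinct slots, each into a slot of a strictly later type of that level. The remaining parcels of level $h$ are discarded.

To see that the parcels fit, we show by induction that a parcel of type $(h,J)$ has weight at most $2^{-h}$ and size at most $2^{-h}\mu(\max J)$. This size is at most the room of any slot of a later type of level $h$. Both bounds are clear for a single item. Any other parcel consists of the contents of two slots of a type $(h+1,J')$ with $J'\subseteq J$. By induction, its weight is at most $2\cdot2^{-h-1}$, and its size is at most

$$2\sigma(h+1,J')=2^{-h}\mu(\min J')\le2^{-h}\mu(\max J).$$

Every selected item ends up in exactly one configuration, unless it belongs to a discarded parcel. Grades are less than $2$, so by (1) the discarded parcels have total profit at most

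$$\sum_h13g_h\cdot2\cdot2^{-h}\le26\sum_h\frac1{\rho_h}\le416 .$$

By (4), the contents of a configuration for group $G$ have size at most $\bar c(G)$.

*Assigning configurations to bins.* A group $G$ of level $0$ is a single bin, and $X_G=q_G\le1$. Its configuration, if there is one, goes into that bin.

Now let $h\ge1$ be a level that contains bins. A group $G$ of this level has $X_G\le6g_h$ configurations and $|G|\ge q_G$ bins. By balance and Claim 2, all but at most $13g_h$ configurations of level $h$ can be assigned to distinct bins of later groups of that level, where they fit. Call the remaining configurations the *surplus* of level $h$.

After this has been done for all levels, form a pool for each such $h$. The pool consists of the surplus of level $h$ and the configurations assigned to bins of level $h-1$. Level $h-1$ has exactly $k2^{h-1}$ bins, and each of them can hold any surplus configuration of level $h$. Keep the $k2^{h-1}$ most profitable members of the pool, or all of them if there are fewer. Those that already have a bin stay in it, and the others take the free bins of level $h-1$.

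The pool has at most $k2^{h-1}+13g_h$ members, so the fraction of its profit that is lost is at most

$$\frac{13g_h}{k2^{h-1}}\le\frac{26}{k}.$$

The pools are disjoint, and the lemma follows. □

We can now combine the three steps.

**Theorem 1** *There is a deterministic algorithm that, given an instance $I$ of MKP and $0<\epsilon<1$, finds a feasible packing of profit at least $(1-\epsilon)\mathrm{OPT}$ in time $2^{O(1/\epsilon)}+|I|^{O(1)}$.*

**Proof.** For each of the at most $16^k(H+1)$ guesses, we build the partitions of Lemma 2.2 and apply Lemmas 2.7 and 2.8. Every packing obtained is feasible. For the correct guess, (2) and $\mathrm{OPT}\ge k$ show that the rounded profit, and hence also the true profit, is at least

$$\Big(1-\frac{26}{k}\Big)(\mathrm{OPT}-419)\ \ge\ \Big(1-\frac{445}{k}\Big)\mathrm{OPT}\ \ge\ (1-\epsilon)\mathrm{OPT}.$$

The total time is $2^{O(k)}|I|^{O(1)}$. Since $ab\le a^2+b^2$, this is at most $2^{O(1/\epsilon)}+|I|^{O(1)}$. □

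## 3 An Application to Bin Packing

In bin packing, all items must be placed in as few unit bins as possible. Let $m^*$ be the optimal number of bins. Jansen, Kratsch, Marx and Schlotter [12] find a packing into $m^*+1$ bins in time $2^{O(m^*\log^2m^*)}+O(n)$. The case $a=1$ of the next theorem removes the logarithmic factors from this exponent, with a polynomial in place of the linear term.

**Theorem 2** *Given a bin packing instance $I$ with explicitly listed items and an integer $a\ge1$, we can deterministically find a packing into at most $m^*+a$ bins in time $2^{O(m^*/a)}+|I|^{O(1)}$.*

**Proof.** Let the profit of each item be its size. For $m=1,2,\dots$, apply Theorem 1 with $m$ unit bins and $\epsilon=\min\{1/2,\ a/(2m)\}$. Stop as soon as the unpacked items have total size at most $a/2$. For $m=m^*$ all the items can be packed, so the unpacked size is at most $\epsilon m^*\le a/2$. Hence we stop with $m\le m^*$.

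Pack the remaining items into new bins by First Fit. Any two of the new bins together hold more than $1$. If there are $\ell\ge2$ new bins, they therefore hold more than $\ell/2$ in total. So at most $a$ new bins are used. The algorithm makes at most $n$ calls, each of which takes time $2^{O(1+m^*/a)}+|I|^{O(1)}$, and this gives the stated bound. □

## 4 Conclusions

Under ETH, Theorem 1 and Proposition 1 show that the right exponent for approximating MKP has order $1/\epsilon$. Our hidden constant and the degree of our polynomial are large, and we have not tried to optimize them. It remains open to determine the best constant in the exponent. We also do not know whether a running time of $2^{O(1/\epsilon)}|I|^{O(1)}$ can be achieved in polynomial space.

The proof of Lemma 2.6 uses little about knapsacks. It needs a solution that is a sum of vectors with bounded entries, and tolerances somewhat larger than the square roots of the corresponding counts. The same method may help in other approximation schemes where exact counters are responsible for logarithmic factors in the exponent.
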